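# Computing & Learning Strategic Water Values: A Dichotomy for Hydroelectric Duopoly

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two hydroelectric generators with reservoirs of size $K$ compete in price for one unit of demand per period, with inflows driven by a finite Markov chain. We ask when stationary equilibria in which no firm bids below its "indifference" price can be computed or learned. Let $\rho$ bound the probability that the two inflows differ in a period. If $K=1$ and $\rho\le(\sqrt5-1)/2$, then for every discount factor the equilibrium indifference prices are unique, efficiently computable, and learned by the procedure of Garcia, Campos-Nañez and Reitzes. For every other pair $(K,\rho)$ and every discount factor close enough to one, computing an approximate equilibrium is PPAD-complete. There are then also markets in which the procedure, run with independent atomless estimation errors, almost surely fails to converge. These worst-case results include identical firms with two-unit reservoirs and common rainfall. They use inflows that are not i.i.d.

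Subject Classification: Games: Stochastic, Bidding; Natural Resources: Energy, Water Resources; Analysis of Algorithms: Computational Complexity.

## 1 Introduction

The operation of a hydroelectric system rests on the value of stored water. Under central dispatch, this value solves a Markov decision problem and can be found by linear programming. Under bid-based dispatch, each firm's water value depends on its rival's future bids, which in turn reflect the rival's water value. A regulator who screens bids against opportunity cost must resolve this circularity, and so must the firms.

Garcia, Reitzes and Stacchetti (2001) resolved it for small examples by means of *indifference prices*, at which selling a unit and keeping it are equally profitable. Garcia, Campos-Nañez and Reitzes (2005), hereafter GCR, characterized Markov perfect equilibria in these terms. They proposed that firms find equilibrium by repeatedly moving their bids toward estimated indifference prices, and they offered this procedure both as a model of behavior and as a computational tool. Their convergence theorem assumes that indifference prices increase with bids, and they left the scope of that assumption open. With fixed stocks and a deadline, the corresponding duopoly has a unique equilibrium in closed form (Dudey (1992), Martínez-de-Albéniz and Talluri (2011); see Betancourt et al. (2024) for richer demand). Replenishment and an infinite horizon remove the backward induction on which those results depend.

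In this paper we determine for which reservoir sizes, and which degrees of inflow asymmetry, strategic water values can always be computed and learned. We study the GCR duopoly with inflows that depend on a Markovian weather state. Let $K$ be the reservoir size, let $\rho$ bound the probability that the two inflows differ, and let $\varphi=(1+\sqrt5)/2$.

* If $K=1$ and $\rho\le1/\varphi$, equilibrium indifference prices are unique and efficiently computable, and learning converges from every starting point. This holds for every discount factor, with no monotonicity assumption.
* In every other case, once firms are sufficiently patient, computing an equilibrium to a fixed accuracy is PPAD-complete. There are also markets in which noisy learning almost surely fails to converge, from every starting point.

Thus, unless PPAD problems are solvable in polynomial time, no polynomial-time method computes strategic water values even for two identical firms with two-unit reservoirs and the same rainfall. We also show that, for $K\ge2$, these values admit no uniform forecast horizon, although payoffs are discounted.

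Stationary equilibria of general stochastic games are PPAD-hard, even with two players who move in turns (Daskalakis, Golowich and Zhang (2023); see also Jin, Muthukumar and Sidford (2023) and Hansen and Nie (2025)). Those reductions design the rewards and the effect of actions on the state. Hardness is also known for static markets in which a network of many participants encodes the problem (Chen, Kroer and Kumar (2021), Hajiaghayi and Shin (2026)). Here there are two firms and one good. Rewards and controlled transitions are fixed by the auction and the water balance, and only the exogenous weather can be chosen. To our knowledge, neither hardness nor a threshold for learning was known for this market. Hardness alone does not exclude slow convergence (see Biggar, Papadimitriou and Piliouras (2026)), so the learning result has its own, unconditional, proof.

Section 2 explains the mechanism in an example, and Section 3 sets out the model. Section 4 proves the dichotomy for computation (Theorem 1). Section 5 proves it for learning (Theorem 2).

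## 2 Illustrative Example

Consider two firms with two-unit reservoirs and common rainfall. Demand is one unit and the price cap is 1. For this informal discussion we ignore discounting.

Let the reservoir levels be $(1,2)$ during a wet spell, in which one unit of rain falls in each of $k$ periods. If firm 2 sells, the levels become $(2,2)$. If firm 1 sells, firm 2 spills and the levels return to $(1,2)$. Suppose firm 2 gains $y$ from ending the spell with its rival short of water. Its indifference price is then $y$ in *every* period of the spell. Firm 1 undercuts it $k$ times and earns $ky$.

Now step back to a rainy period before the spell. Suppose that it is followed by a long drought with probability $1/2$, by the spell with probability $G/k$, and otherwise by a flood. By withholding, firm 1 gains a unit that is worth 1 in the drought. It also fills its reservoir, and so forfeits $ky$ in the spell. Its indifference price is
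$$\tfrac12-Gy .$$
A higher future bid by the rival therefore *lowers* today's indifference price, with a slope as steep as we please. Sections 4 and 5 build on this effect.

Monotonicity can fail even with i.i.d. rain. Let one unit fall with probability $q<1$, and let the discount factor $\beta$ be small. Firm 1's indifference price at $(2,2)$ is $\beta(1-q)[V_1(2,1)-V_1(1,2)]$, where $V_1$ is its best-reply value. Let firm 2 bid $1/4$ everywhere, and then raise its bid at $(1,2)$ to $3/4$. The indifference price falls by $\beta(1-q)/2+O(\beta^2)$. Hence symmetry does not imply monotonicity, contrary to Lemma 1 in the November 2003 version of GCR.

## 3 Formulation

There are two firms, $i$ and $j$, each with storage capacity $K$, production capacity 1 and zero cost. Demand is 1 and the price cap is 1. A state $(h,\mathbf s)$ consists of the weather $h$, in a finite set $H$, and the levels $\mathbf s\in\{0,\dots,K\}^2$.

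If only one firm has water, it sells one unit at the cap. If both have water, the state is *contested*. The firms then bid in $[0,1]$, the lower bidder sells at its bid, and a fair coin breaks ties.

After the sale, inflows $\xi\in\{0,\dots,K\}^2$ and the next weather $h'$ are drawn from $P(\xi,h'\mid h)$. Water above $K$ is spilled. The discount factor is $\beta\in(0,1)$, and we write $\kappa=1-\beta$.

Let $\mathcal M(K,\rho)$ be the class of markets with $P(\xi_1\ne\xi_2\mid h)\le\rho$ for all $h$. In computational statements, $P$ is an explicit table of rationals. We call $(K,\rho)$ *subcritical* if $K=1$ and $\rho\le1/\varphi$, and *supercritical* otherwise.

### 3.1 Indifference Prices

For a pair $V=(V_1,V_2)$ of functions on states, the continuation value of the post-sale levels $\mathbf t$ is
$$C_i(h,\mathbf t)=\beta\sum_{\xi,h'}P(\xi,h'\mid h)\,V_i\big(h',\min(\mathbf t+\xi,K)\big).$$
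We call $V$ a *valuation* if, at each uncontested state, $V_i$ equals firm $i$'s revenue plus its continuation value. At a contested state, put
$$S_i=C_i(h,\mathbf s-\mathbf e_i),\qquad W_i=C_i(h,\mathbf s-\mathbf e_j),\qquad c_i=W_i-S_i,\qquad g_i=V_i-W_i .$$
Here $S_i$ and $W_i$ are the continuation values after selling and withholding, $c_i$ is the indifference price, and $g_i$ is the surplus. We write $c=\max(c_1,c_2)$.

### 3.2 Equilibrium

A stationary profile gives each firm a finitely supported distribution of bids at each contested state. Its discounted payoffs form a valuation. A bid $b$ earns the surplus $u_i(b)=q_i(b)(b-c_i)$, where $q_i(b)$ is the probability that it wins.

**Definition:** *A stationary profile is an $\varepsilon$-equilibrium if, at every contested state, every bid $b$ used by firm $i$ satisfies*
$$u_i(b)\ge\sup_{b'\in[0,1]}u_i(b')-\varepsilon,\tag{1}$$
$$b\ge\min(c_i,1)-\varepsilon.\tag{2}$$

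Condition (1) is approximate Markov perfection. Condition (2) excludes bids at which a firm would regret winning. It is satisfied by the indifference-price strategies of GCR as their undercutting margin vanishes, and is a form of the "cautious" bidding of Bergemann and Välimäki (1996).

We call a valuation *$\varepsilon$-consistent* if, at every contested state and for both firms,
$$\min(0,1-c_i)-\varepsilon\le g_i\le(1-c_i)^+,\tag{3}$$
$$g_i\le c^+-c_i+3\varepsilon,\tag{4}$$
$$g_i\ge\min(c_j,1)-c_i-2\varepsilon\quad\text{whenever }c_j>\varepsilon.\tag{5}$$
The next lemma is an approximate version of the usual Bertrand argument (compare Kartik (2011)).

**Lemma 1:** *For $\varepsilon<1$, the payoffs of an $\varepsilon$-equilibrium are $\varepsilon$-consistent.*

**Proof:** Let $M_i=\sup u_i$, so that $M_i-\varepsilon\le g_i\le M_i$. The bid 1 gives the lower bound in (3), and the cap gives the upper bound. If $c_j>\varepsilon$, all of $j$'s bids are at least $\min(c_j,1)-\varepsilon>0$. Undercutting them gives (5).

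For (4), let $\bar b$ be the largest bid used by either firm, say by $i$. If $\bar b=0$, each firm $l$ has $g_l=-c_l/2\le c^+-c_l$. Otherwise, undercutting $\bar b$ gives $M_i\ge2u_i(\bar b)\ge2(M_i-\varepsilon)$, so $M_i\le2\varepsilon$.

Let $\underline b$ be the smallest bid of $j$. Either $\underline b=0$, or undercutting it gives $\underline b-c_i\le M_i$. In both cases $\underline b\le c^++2\varepsilon$. Hence $M_j\le(\underline b-c_j)^++\varepsilon\le c^+-c_j+3\varepsilon$. ■

**Lemma 2:** *For fixed $K$ and fixed rational $\beta$ and $\varepsilon>0$, an $\varepsilon$-equilibrium exists, and finding one is in PPAD.*

**Proof:** Consider mixed profiles $\pi$ on a uniform grid in $[0,1]$ of mesh $\eta\le\varepsilon/4$. Give each grid bid the weight
$$\big(\varepsilon/2-M_i+u_i(b)\big)^+\,\big(\varepsilon/2+b-\min(c_i,1)\big)^+ .$$
Some bid has weight at least $\varepsilon^2/16$. Indeed, if $c_i\ge1$, the bid 1 is optimal. If $c_i<1$, then $M_i$ is approached by bids $b\ge c_i$, and rounding such a bid down loses at most $\eta$.

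Normalizing the weights defines a map $\Phi$ from a product of simplices to itself. The number $M_i$ is the largest value or left limit of $u_i$ on the grid, and payoffs solve a discounted linear system. So $\Phi$ is computable in polynomial time and has a polynomially bounded Lipschitz constant. For such maps, finding $\pi$ with $\|\Phi(\pi)-\pi\|$ below a given tolerance is in PPAD (Etessami and Yannakakis (2010)).

Every bid used by $\Phi(\pi)$ satisfies (1) and (2) against $\pi$ with error $\varepsilon/2$. For an inverse-polynomial tolerance, $\Phi(\pi)$ is therefore an $\varepsilon$-equilibrium. ■

## 4 Computing Equilibrium

### 4.1 Unit Reservoirs

Let $K=1$. The contested states are $(h,1,1)$. We measure $V_i$, $W_i$ and $S_i$ at this state relative to $C_i(h,0,0)$, and write $a_i(h)=V_i(h,1,1)-C_i(h,0,0)$. Define
$$A_{hh'}=\beta P((1,0),h'\mid h),\qquad B_{hh'}=\beta P((0,1),h'\mid h),\qquad d_h=\beta P(\xi=(0,0)\mid h).$$
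A lone unit of water is sold at once for 1. Conditioning on the four possible inflows therefore gives
$$W_1=d+Ba_1,\quad S_1=A(a_1-1),\qquad W_2=d+Aa_2,\quad S_2=B(a_2-1).\tag{6}$$
In particular, $c_2-c_1=(A-B)(a_1+a_2-1)$. If the firm with the lower indifference price sells at the higher one, values are updated by
$$F_i(a)=W_i+(c_j-c_i)^+=\max(W_i,\;c_j+S_i).$$
For $a$ in the unit cube, $W_i$ and $c_i$ lie in $[0,\beta]$ and $S_i\le0$, so $F$ maps the cube to itself.

Let $\|a\|=\max_h\|(a_1(h),a_2(h))\|_2$. Given a margin $\delta>0$, let $\pi[a]$ be the pure profile with bids $\max(c_i,c_j-\delta)$.

**Lemma 3:** *Consider a market in $\mathcal M(1,\rho)$.*

*(i) For all real $a,a'$, $\|F(a)-F(a')\|\le\varphi\beta\rho\,\|a-a'\|$.*

*(ii) If $V$ is $\varepsilon$-consistent and $\varepsilon\le\kappa^2$, then $-\varepsilon/\kappa\le a\le1$ and $\|a-F(a)\|_\infty\le4\varepsilon/\kappa$.*

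*(iii) If $0\le a\le1$ and $\|a-F(a)\|_\infty\le\delta$, then $\pi[a]$ is a $(5\delta/\kappa)$-equilibrium.*

**Proof:** (i) The map $a\mapsto F(a)(h)$ is continuous and has two affine pieces. Where $c_2\ge c_1$, its linear part is
$$\begin{pmatrix}1&1\\0&1\end{pmatrix}\begin{pmatrix}Aa_1\\Aa_2\end{pmatrix}(h)+\begin{pmatrix}0&-1\\0&0\end{pmatrix}\begin{pmatrix}Ba_1\\Ba_2\end{pmatrix}(h).$$
The two matrices have Euclidean operator norms $\varphi$ and 1, and the row sums of $A+B$ are at most $\beta\rho$. The other piece is symmetric.

(ii) By (3), $\min(W_i,1+S_i)-\varepsilon\le a_i\le\max(W_i,1+S_i)$. With (6), the upper bound gives $\max(a_i-1)^+\le\beta\max(a_i-1)^+$. The lower bound gives $\max(-a_i)^+\le\beta\max(-a_i)^++\varepsilon$. This proves the first claim, and hence $-\varepsilon/\kappa\le c_i\le1$.

Now (4) gives $g_i\le(c_j-c_i)^++4\varepsilon/\kappa$, and (3) gives $g_i\ge-\varepsilon$. If $c_j>\varepsilon$, (5) supplies the required lower bound. Otherwise it follows from $(c_j-c_i)^+\le\varepsilon+\varepsilon/\kappa$.

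(iii) For the indifference prices computed from $a$, conditions (1) and (2) hold with error $\delta$. The operator that evaluates the fixed profile $\pi[a]$ is a $\beta$-contraction in the sup norm, and it sends $a$ to within $\delta$ of $F(a)$. So the true relative values and indifference prices of $\pi[a]$ differ from those of $a$ by at most $2\delta/\kappa$. This adds at most $4\delta/\kappa$ to the error. ■

### 4.2 Inverter Networks

An *inverter network* is a finite set of nodes with integer weights $G_{vw}\ge0$ such that $\sum_wG_{vw}\le8$. A *solution* is a vector $\sigma\ge0$ with
$$|\sigma_v-r_v|\le\tfrac1{20}\quad\text{for all }v,\qquad\text{where }r_v=\Big(1-\sum_wG_{vw}\sigma_w\Big)^+ .$$
We say that $v$ *reads* 0 if $\sigma_v\le1/20$, reads 1 if $\sigma_v\ge1/2$, and reads $\bot$ otherwise.

We use the Pure-Circuit problem. It asks for values in $\{0,1,\bot\}$ on the nodes of a possibly cyclic circuit, in which each node is the output of exactly one gate. A NOR gate must output 1 if both inputs are 0, and must output 0 if some input is 1. A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must copy an input that lies in $\{0,1\}$. Deligkas et al. (2022, Theorem 2.1) proved this problem PPAD-complete.

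**Lemma 4:** *Solving inverter networks is PPAD-hard.*

**Proof:** A node with weight 2 on each of two inputs is a NOR gate. A node with weight 2 on a single input negates the readings 0 and 1.

For PURIFY with input $w$, take nodes $v'$ and $v''$ with weights 2 and 8 on $w$, and let the outputs be their negations. If $w$ reads 0 or 1, both $v'$ and $v''$ read the opposite. In any case, either $\sigma_w\le1/8$ and $v'$ reads 1, or $\sigma_w\ge1/8$ and $v''$ reads 0. ■

We next turn networks into markets. In both constructions $k=5000$, $\varepsilon=\kappa^3$, and $\kappa$ is sufficiently small. Constants in $O(\cdot)$ may depend on $K$ and $\rho$, but never on $\beta$ or on the network. A *restart* draws the next weather from an arbitrary fixed distribution. Uniform restarts make the weather chain irreducible.

### 4.3 Identical Firms with Common Rainfall

Let $K\ge2$. The weather states are the drought states $D_1,\dots,D_{2K}$ and, for each node $v$, the *wet* states $v_0,\dots,v_k$. Both firms always receive the same inflow. A *flood* is an inflow of $K$ together with a restart.

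* From $D_m$ with $m>1$, the inflow is 0 and the weather moves to $D_{m-1}$. From $D_1$ there is a flood.
* From $v_m$ with $m\ge1$, the inflow is 1 and the weather moves to $v_{m-1}$.
* From $v_0$, the weather moves with inflow 1 to $D_{2K}$ with probability $1/2$, and with inflow 1 to $w_k$ with probability $G_{vw}/k$. Otherwise there is a flood.

For a valuation $V$, define
$$x(h)=V_1(h,K-1,K)-V_1(h,K,K),\qquad y(h)=V_2(h,K-1,K)-V_2(h,K,K).$$

**Lemma 5:** *If $V$ is $\varepsilon$-consistent, then $\sigma_v=2x(v_k)^+/k$ solves the network.*

**Proof:** *Droughts.* We claim that there are numbers $\gamma_{im}$ such that
$$C_i(D_m,\mathbf t)=t_i+\gamma_{im}+O(\kappa)\qquad\text{whenever }t_1+t_2\le m-1 .$$
This is trivial for $m=1$. If it holds for $m$, then $V_i(D_m,\mathbf s)=s_i+\gamma_{im}+O(\kappa)$ whenever $s_1+s_2\le m$. At uncontested states this is immediate. At contested states $c_i=1+O(\kappa)$, so $g_i=O(\kappa)$ by (3). Multiplying by $\beta$ gives the claim for $m+1$. In particular,
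$$x(D_{2K})=-1+O(\kappa),\qquad y(D_{2K})=O(\kappa).$$

*Wet states.* For wet $h$, let $(X,Y)(h)=\beta\sum_{h'}P((1,1),h'\mid h)\,(x,y)(h')$. From levels $(K,K)$, both reservoirs refill whoever sells. There $c_i=0$, and $g_i=O(\varepsilon)$ by (3) and (4).

From $(K-1,K)$, a sale by firm 2 leads to $(K,K)$. A sale by firm 1 leads back to $(K-1,K)$ unless there is a flood. At these levels, therefore,
$$c_1=-X,\qquad c_2=Y,\qquad x=g_1+O(\varepsilon),\qquad y=Y+g_2+O(\varepsilon).\tag{7}$$

We obtain three bounds by applying (3) where the relevant extreme value is attained.

* Since $y\le\max(Y,1)+O(\varepsilon)$, we have $y\le1+O(\varepsilon)$, and so $c_2\le1$.
* It follows that $y\ge Y-O(\varepsilon)$, which gives $y\ge-O(\kappa)$.
* Let $m$ be the maximum of $(-x)^+$ over wet states. A drought has probability at most $1/2$, so $1+X\ge-\beta m$. Since $x\ge\min(0,1+X)-O(\varepsilon)$, we get $m=O(\kappa^2)$, and then $c_1\le1$.

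Combining these bounds with (4), (5) and (7),
$$y=c^++O(\kappa),\qquad x\le X+c^++O(\varepsilon),\qquad x\ge X+Y-O(\varepsilon)\ \text{ if }Y>\varepsilon.\tag{8}$$

*Wet spells.* Write $y_v=y(v_0)$. At $v_m$ with $m\ge1$, we have $c_1\le O(\kappa)$ and $c_2=\beta y(v_{m-1})$. By (8), $y(v_m)=y_v+O(\kappa)$ for all $m$, and
$$ky_v-O(\kappa)\le x(v_k)\le x(v_0)+ky_v+O(\kappa).\tag{9}$$
For the lower bound, iterate the last inequality in (8) if $Y>\varepsilon$ at all of $v_1,\dots,v_k$. Otherwise $y_v=O(\kappa)$, and the bound follows from $x\ge-O(\kappa)$.

*Inversion.* At $v_0$,
$$c_1=\frac\beta2\Big(1-\sum_wG_{vw}\sigma_w\Big)+O(\kappa),\qquad c_2\le\frac8k+O(\kappa).\tag{10}$$
Let $\bar\sigma=\max_v\sigma_v$. Then (8) gives
$$\frac{r_v}2-O(\kappa)\le y_v\le\frac{r_v}2+\frac8k+O(\kappa),\qquad x(v_0)\le4\bar\sigma+1.\tag{11}$$
Substituting in (9),
$$r_v-O(\kappa)\le\sigma_v\le r_v+(8\bar\sigma+18)/k+O(\kappa).$$
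Since $r_v\le1$, this forces $\bar\sigma\le2$. Hence $|\sigma_v-r_v|\le34/k+O(\kappa)\le1/20$. ■

### 4.4 Unit Reservoirs above the Threshold

Let $K=1$ and $\rho>1/\varphi$, and fix a rational $\theta\in(1/\varphi,\rho]$. In this subsection we write $z=(x,y)=(1-a_1,1-a_2)$ and $|z|=2x+4y$.

A weather state of *type 1* has *links* $\theta_{h'}$ and an *offset* $\omega$. With probability $\theta_{h'}$, the inflow is $(1,0)$ and the weather moves to $h'$. With probability $\omega$ the inflow is $(1,1)$, and otherwise it is $(0,0)$. These last two cases lead to a restart. *Type 2* exchanges the firms.

Put $\Theta=\sum\theta_{h'}$ and $(X,Y)=\sum\theta_{h'}z(h')$. With $\beta$ replaced by 1, the equation $a=F(a)$ at a type 1 state becomes
$$z=\big(\omega+\min(\Theta,X+Y),\ \ \omega+\min(Y,\Theta-X)\big).\tag{12}$$
This map preserves $[0,1]^2$. When $X+Y\le\Theta$, it equals $(\omega+X+Y,\omega+Y)$. At a state of type $i$, we also have $c_j-c_i=\beta(\Theta-X-Y)$.

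Let $f_m$ be the image of $(1,0)$ after $m$ alternating applications of $(x,y)\mapsto\theta(x,x+y)$ and $(x,y)\mapsto\theta(x+y,y)$, beginning with the former. Its entries are $\theta^m$ times consecutive Fibonacci numbers. Since $\theta\varphi>1$, we have $|f_m|\to\infty$. Let $L$ be the first index with $|f_L|\ge2^{k+8}/k$, and put
$$\lambda=\frac{2^{k+7}}{k|f_L|}\le\frac12 .$$

Each node $v$ receives weather states $v_1,\dots,v_\ell$, where $\ell=3+k+L$. For $m\ge2$, the only link of $v_m$ goes to $v_{m-1}$.

| States | Type | Link | Offset |
|---|---|---|---|
| $v_1$ | 1 | $G_{vw}/32$ to each $w_\ell$ | $63/128$ |
| $v_2$ | 1 | $1/2$ | $1/2$ |
| $v_3$ | 1 | $\lambda$ | 0 |
| next $k$ | 1 | $1/2$ | 0 |
| last $L$ | $2,1,2,\dots$ | $\theta$ | 0 |

The links at each state sum to at most $\theta$, so the market is in $\mathcal M(1,\rho)$.

**Lemma 6:** *If $V$ is $\varepsilon$-consistent, then $\sigma_v=|z(v_\ell)|$ solves the network.*

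**Proof:** First suppose that (12) and its type 2 counterpart hold exactly, with arbitrary inputs $z(w_\ell)\in[0,1]^2$. Let $t=64(1-x-y)^+$, evaluated at $v_1$. Both coordinates there are at least $63/128$, so $t\in[0,1]$. If every input satisfies $x+y\le1$, then at $v_1$
$$x+y=\frac{63}{64}+\frac1{64}\sum_wG_{vw}\sigma_w,\qquad\text{so that }t=r_v .$$

At $v_2$ we get $x=1-t/128$ and $y\ge1/2$. Their sum exceeds 1, so $z(v_3)=\lambda(1,t/128)$.

Each of the next $k$ states applies $(x,y)\mapsto\frac12(x+y,y)$, which does not increase $x+y$. The result is
$$2^{-k}\lambda\Big(1+\frac{kt}{128},\frac t{128}\Big)=\frac1{|f_L|}\Big(t+\frac{128}k,\ \frac tk\Big).$$
After $m\ge1$ alternating steps, the image of $(0,1)$ is at most $f_m$ in each coordinate. So, by induction, at the $m$th of the last $L$ states,
$$t\,\frac{f_m}{|f_L|}\le z\le\Big(t+\frac{129}k\Big)\frac{f_m}{|f_L|}.$$
The induction continues because $|f_m|\le|f_L|$ gives $x+y\le0.52$, which keeps the next step linear. Thus, whatever the inputs, the output satisfies $x+y\le0.52$ and $t\le|z(v_\ell)|\le t+129/k$.

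Now let $V$ be $\varepsilon$-consistent. By Lemma 3(ii), $0\le z\le1+\kappa^2$, and the equations hold up to $O(\kappa)$. They are Lipschitz and $\ell$ is fixed, so the calculation above holds up to $O(\kappa)$. In particular every output, and hence every input, satisfies $x+y\le0.53$. Therefore $|\sigma_v-r_v|\le129/k+O(\kappa)\le1/20$. ■

### 4.5 The Dichotomy

**Theorem 1:** *(a) Let $(K,\rho)$ be subcritical and $\beta\in(0,1)$. In every market of $\mathcal M(K,\rho)$, $F$ has a unique fixed point $a^*$. For $\varepsilon\le\kappa^2$, the indifference prices of every $\varepsilon$-equilibrium are within $6\varepsilon/\kappa^2$ of those of $a^*$. For rational data, a pure $\varepsilon$-equilibrium can be computed in time polynomial in the input size, $1/\kappa$ and $\log(1/\varepsilon)$.*

*(b) Let $(K,\rho)$ be supercritical. There is $\beta_0<1$ such that, for every fixed rational $\beta\in(\beta_0,1)$, computing a $(1-\beta)^3$-equilibrium of a market in $\mathcal M(K,\rho)$ is PPAD-complete. This remains true when the weather chain is irreducible.*

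**Proof:** (a) By Lemma 3(i), $F$ is a $\beta$-contraction. By Lemmas 1 and 3(ii), an $\varepsilon$-equilibrium has $\|a-a^*\|\le4\sqrt2\,\varepsilon/\kappa^2$, and (6) transfers this bound to the indifference prices. To compute one, iterate $F$ from 0 until the residual is at most $\delta=\kappa\varepsilon/5$, and apply Lemma 3(iii).

(b) Membership is Lemma 2. Given an inverter network, build the market of Section 4.3 if $K\ge2$, and that of Section 4.4 if $K=1$. The payoffs of an $\varepsilon$-equilibrium are found by solving a linear system. By Lemmas 1, 5 and 6 they yield a solution of the network, and Lemma 4 applies. ■

**Example 1** Condition (2) cannot be dropped from Theorem 1. For $K=1$, solve the linear equations $a_i=W_i$. Let the firm with the lower indifference price bid that price, and let its rival bid $\varepsilon\le\kappa$ more. This profile has relative values $a$ and satisfies (1). The rival, however, may be offering to sell far below its own water value.

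**Corollary 1 (No Forecast Horizon):** *Let $K\ge2$ and $\beta\in(\beta_0,1)$. For every $n$ there are two markets in $\mathcal M(K,0)$ and a common initial state with the following properties. Weather and inflows have the same law in both markets for the first $n$ periods. In any $(1-\beta)^3$-equilibria of the two markets, firm 2's initial indifference prices differ by at least $2/5$.*

**Proof:** Take nodes $1,\dots,n+2$, where each $v\le n$ has weight 2 on $v+1$, and node $n+2$ has no input. Node $n+1$ has weight 0 on $n+2$ in one network, and weight 2 in the other. Use the construction of Section 4.3. Start at levels $(K-1,K)$ and at the weather $v_k$ of node $v=1$, and let restarts return to that weather.

The markets differ at one weather state, which cannot be reached in $n$ periods. Node 2 has opposite readings in the two networks, so $r_1=0$ in one and $r_1\ge0.9$ in the other. The initial value of $c_2$ is $y_1+O(\kappa)$, and (11) completes the proof. ■

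By comparison, the minimal expected discounted number of outages under central dispatch differs between these markets by at most $\beta^n/\kappa$.

## 5 Learning Equilibrium

### 5.1 The Algorithm

For a pure profile $\pi$, let $V^\pi$ be the unique valuation satisfying
$$V_i=\max(W_i,\ \pi_j+S_i)\tag{13}$$
at contested states. This is firm $i$'s best-reply value when it can take or leave the sale at its rival's bid. Let $c_i(\pi)$ be the associated indifference prices, which are continuous in $\pi$. For a fixed margin $\delta>0$, the target bids are
$$T_i(\pi)=\max\big(c_i(\pi),\ c_j(\pi)-\delta\big).$$
Let $[\cdot]$ denote truncation to $[0,1]$. From any initial profile $\pi^1$, the algorithm is
$$\pi^{n+1}=(1-\alpha_n)\pi^n+\alpha_n\big(T([\pi^n])+\zeta^n\big),\qquad\alpha_n=\frac1{n+1}.\tag{L}$$

This is the procedure of GCR with its conventions made explicit. The firm with the lower indifference price undercuts its rival, but not below its own indifference price, and the submitted bids are $[\pi^n]$.

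**Assumption 1:** *The coordinates of the errors $\zeta^1,\zeta^2,\dots$ are mutually independent and atomless, with mean zero and uniformly bounded variance.*

By the strong law of large numbers, almost surely
$$\pi^{n+1}-\frac1n\sum_{m\le n}T([\pi^m])\to0.\tag{14}$$
Hence any limit of the submitted bids is a *rest point*, that is, a solution of $\pi=[T(\pi)]$. At a rest point, $g_i=(\pi_j-c_i)^+$ and $\min(c_j,1)\le\pi_j\le\min(c^+,1)$. So $V^\pi$ is $\varepsilon$-consistent for every $\varepsilon>0$.

### 5.2 Convergence

**Lemma 7:** *In a market of $\mathcal M(1,\rho)$ with $\varphi\beta\rho<1$, the iterates of (L) converge almost surely to $\pi[a^*]$.*

**Proof:** Let $a^n$ be the relative values of $V^{[\pi^n]}$. By (6) and (13) they lie in $[0,1]$, as do the indifference prices and the targets. Fix a sample path satisfying (14). Bars above and below a quantity denote its upper and lower limits. Put $m_i=\bar a_i-\underline a_i$.

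By (14), every limit point of firm 2's submitted bid lies between $\underline c_2$ and $\max(\bar c_1,\bar c_2)$. Also $\bar c_1\le\bar W_1-\underline S_1$. Hence (13) gives
$$\bar a_1\le\max\big(\bar W_1+\bar S_1-\underline S_1,\ \bar c_2+\bar S_1\big),\qquad\underline a_1\ge\max\big(\underline W_1,\ \underline c_2+\underline S_1\big).$$
Subtract, use (6), and argue in the same way for firm 2:
$$m_1\le\max\big((A+B)m_1,\ Am_1+(A+B)m_2\big),$$
$$m_2\le\max\big((A+B)m_2,\ Bm_2+(A+B)m_1\big).$$

Fix $h$ and select the larger term in each line. Then $m(h)\le E\,(Am)(h)+E'(Bm)(h)$, where $E$ and $E'$ are $2\times2$ matrices of zeros and ones. The second row of $E$ and the first row of $E'$ each contain a zero, so both matrices have norm at most $\varphi$. Thus $\|m\|\le\varphi\beta\rho\|m\|$, and $m=0$.

So $a^n$ converges to some $a$, and $\pi^n\to\pi[a]$ by (14). In the limit, (13) reads $a=F(a)$. Therefore $a=a^*$. ■

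### 5.3 Failure of Convergence

Let $(K,\rho)$ be supercritical. Consider a ring of $N$ nodes, with $N$ odd, in which each node has weight 2 on its predecessor. Build the corresponding market of Section 4.3 or 4.4.

The *ring states* are the states $(v_m,K-1,K)$ if $K\ge2$, and $(v_m,1,1)$ if $K=1$. The *inverting* states are those with weather $v_0$ if $K\ge2$, and $v_3$ if $K=1$. We designate firm 2 as the *seller* at inverting states and at states of type 2. Firm 1 is the seller at all other ring states.

**Lemma 8:** *Let $\kappa$ be sufficiently small, independently of $N$. Every rest point satisfies, at every ring state with seller $i$,*
$$c_i<c_j,\qquad c_i<\pi_j,\qquad\pi_i<c_j,\qquad0<\pi_j<1.\tag{15}$$

**Proof:** By Lemmas 5 and 6, a rest point yields a solution $\sigma$ of the ring. If $\sigma_v\ge0.45$, then $\sigma_{v+1}\le0.15$ and $\sigma_{v+2}\ge0.65$. Going around an odd ring gives a contradiction. Hence $r_v>0.1$ for all $v$.

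Let $K\ge2$. By (10) and (11), at $v_0$ we have $c_1\in(0.04,0.6)$ and $c_2<0.01$. At the other wet states, $c_2\in(0.04,0.6)$ and $c_1\le O(\kappa)$.

Let $K=1$. We use the proof of Lemma 6, up to $O(\kappa)$. The quantity $\Theta-X-Y$ equals $r_v/128$ at $v_2$, is at most $-0.4\lambda$ at $v_3$, and is at least $0.4\,\Theta$ elsewhere. All indifference prices lie in $[0,\beta]$.

In both cases $c_i<c_j$ and $0<c_j<1$. Hence $\pi_j=c_j$ and $\pi_i=[\max(c_i,c_j-\delta)]<c_j$. ■

Let $\mathcal O$ be the relatively open set of profiles satisfying (15) at all ring states. Let $p$ be the vector of the non-sellers' bids at ring states. On $\mathcal O$, equation (13) gives the seller $p+S_i$ and the other firm $W_j$. These are discounted linear equations, so the target of $p$ has the form
$$Jp+e,\tag{16}$$
with a fixed matrix $J$.

For $K=1$, the vector $e$ is constant. For $K\ge2$, it depends only on the *outside* bids, meaning those at drought states and at wet states with levels $(K,K)$. The targets at the latter states are zero. The targets at drought states depend only on bids at drought states, because a drought ends in a flood. So under (L), the path of the outside bids is determined by their own errors.

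**Lemma 9:** *For sufficiently small $\kappa$ and all sufficiently large odd $N$, the matrix $J$ has an eigenvalue $\nu$ with $\operatorname{Re}\nu>1$.*

**Proof:** Let $(x,y)$ now denote the parts of the two firms' relative values that are linear in $p$. Let $(X,Y)$ be this pair at the next ring state in time, multiplied by $\beta$ and by the probability of the connecting transition. By (6) and (7), the equations are as follows.

| Ring state | $(x,y)$ | Entry of $Jp$ |
|---|---|---|
| firm 1 sells | $(X+p,\ Y)$ | $Y$ |
| type 2 | $(X,\ Y+p)$ | $X$ |
| inverting | $(0,\ p)$ | $-X$ |

We seek $p\ne0$ with $p=\mu Jp$. Substitute this relation in the table. Passing from one inverting state to the next then maps $(0,y)$ to $(0,-Q(\mu)y)$, where $Q$ is a real polynomial, independent of $N$, with $Q(0)=0$.

For $K\ge2$, $Q(\mu)=2\beta^{k+1}\mu^2$. For $K=1$, $-Q(1)$ is $\beta^\ell$ times the slope of $t\mapsto1-2|z(v_\ell)|$ in the exact calculation of Lemma 6. There $|z(v_\ell)|$ has slope at least 1 in $t$, so $Q(1)\ge2\beta^\ell$.

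In both cases $Q(1)>1$ for small $\kappa$, so $Q(\mu_0)=1$ for some $\mu_0\in(0,1)$. A nonconstant polynomial is an open map of the complex plane, and there are $N$th roots of $-1$ that tend to 1 as $N$ grows. For large odd $N$, we can therefore choose $\mu$ near $\mu_0$ with $(-Q(\mu))^N=1$ and $\operatorname{Re}(1/\mu)>1$.

Starting from $p=1$ at one inverting state, the equations now close up around the ring. They give an eigenvector with eigenvalue $\nu=1/\mu$. ■

That noise prevents convergence to unstable points is a principle due to Pemantle (1990). The affine form (16) allows a direct proof here.

**Theorem 2:** *Let Assumption 1 hold, and let $\delta>0$.*

*(a) If $(K,\rho)$ is subcritical, then for every $\beta\in(0,1)$, every market in $\mathcal M(K,\rho)$ and every initial profile, (L) converges almost surely to $\pi[a^*]$. This profile is a $(5\delta/\kappa)$-equilibrium.*

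*(b) If $(K,\rho)$ is supercritical, then for every $\beta$ sufficiently close to 1 there is a market in $\mathcal M(K,\rho)$ in which, from every initial profile, the submitted bids converge with probability zero.*

**Proof:** Part (a) follows from Lemmas 7 and 3(iii).

For (b), take the ring market with $N$ as in Lemma 9. If the bids converge, they eventually remain in $\mathcal O$, by Lemma 8. So it suffices to show, for each $n\ge2$, that the event "$[\pi^m]\in\mathcal O$ for all $m\ge n$" has probability zero.

Let $f$ be a left eigenvector of $J$ for $\nu$, and put $w_m=f\cdot p^m$. On this event $w_m$ is bounded, and (16) gives
$$w_{m+1}=\big(1+\alpha_m(\nu-1)\big)w_m+\alpha_m\,f\cdot(e^m+\zeta^m),\qquad m\ge n,$$
where $\zeta^m$ is restricted to the coordinates of $p$. The products $\Pi_m=\prod_{l=n}^m(1+\alpha_l(\nu-1))$ satisfy $|\Pi_m|\to\infty$. Dividing by them yields
$$w_n=-\lim_{M\to\infty}\sum_{m=n}^M\frac{\alpha_m\,f\cdot(e^m+\zeta^m)}{\Pi_m}.\tag{17}$$

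Choose a coordinate of $p$ at which $f\ne0$. Condition on all errors except this coordinate of $\zeta^{n-1}$. The right side of (17) is then fixed, because each $e^m$ depends only on outside errors. The left side is a nonconstant affine function of the remaining error. That error is atomless, so (17) has probability zero. ■

**Example 2** For $K=1$, the weather that follows an inflow of $(0,0)$ or $(1,1)$ does not enter (6). In the ring market we may therefore let the weather advance along its link after every inflow. It then becomes a deterministic calendar. So, above the threshold, learning fails even with seasonal inflows that are independent over time.

## 6 Conclusions

For the hydroelectric duopoly with Markovian inflows, one boundary governs both the computation and the learning of strategic water values. With unit reservoirs and inflows that differ with probability at most $1/\varphi$, both succeed at every discount factor. In all other cases, with sufficiently patient firms, computation is PPAD-complete and indifference-price learning can fail almost surely. The cause is that a firm whose water is replenished collects its rival's opportunity cost many times over. This amplification can outweigh discounting, and it can make today's water value fall when future bids rise.

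The negative results concern constructed weather processes, and we have not optimized the required discount factor. They do not decide whether learning converges for $K\ge2$ with i.i.d. inflows, which remains open. They do show that any guarantee for larger reservoirs and patient firms must restrict the inflow process, since symmetry of the firms is not enough.
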